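# SAMPLING YIELDS EXACT SOLUTIONS OF THINNED STOCHASTIC PROGRAMS WITH LINEAR RECOURSE AND BOUNDED FIRST STAGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a two-stage stochastic linear program with $n$ first-stage variables in which all data, including the $m\times\bar n$ recourse matrix, are random. Assume that the first-stage set is compact and convex, that it contains an almost surely feasible decision, and that the second stage is almost surely dual feasible. We show that $N$ independent scenarios determine, with probability at least $1-\delta$, an exact optimal solution of a subprogram. This is obtained by multiplying the true distribution by a weight $0\le w\le1$ and dropping the constraints of some scenarios of weight zero. The mean square of $1-w$ is $O\big(n(nm\log 3\bar n+n\log 2N+\log(1/\delta))/N\big)$. No moment, conditioning or complete recourse hypothesis is needed. The term $n\log(1/\delta)/N$ cannot be improved in general, and sample average approximation has no such guarantee. The rule that selects the decision is not shown to run in polynomial time.

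**1. Introduction.** Much work, surveyed in [20], has gone into the question of how well the program

$$
(1.1)\qquad \min_{x\in X}\ z(x),\qquad z(x)=E\big\{cx+\min[\,qy\mid Tx+Wy=p,\ y\ge0\,]\big\},
$$

can be solved when the distribution $\mu$ of $\xi=(c,q,p,T,W)$ is known only through $N$ independent observations. Walkup and Wets [23] defined (1.1) for arbitrary $\mu$ and proved that it is convex. They regarded this as only a start on the problem of solving it. Their finiteness and Lipschitz results require fixed $W$ and integrable data, and the later sampling theory rests on hypotheses of the same kind.

Some such hypothesis is unavoidable if success is measured by $z(x)-\inf z$, because a scenario too rare to be observed may determine the optimum [1], [3]. With random $W$, heavy tails arise even from bounded data. For example, $\min[y\mid Wy=1,\ y\ge0]$ has infinite mean when $W$ is uniform on $[0,1]$.

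In this paper we measure success by backward error, as in numerical analysis [24]. We ask for a decision that is exactly optimal for a slightly altered program. The alteration must be restricted with care. If $z$ has a subgradient $g$ at $x\in X$, then $x$ becomes optimal when we give probability $\varepsilon$ to one new scenario whose only nonzero datum is $c=-(1-\varepsilon)g/\varepsilon$. Closeness to $\mu$ in total variation or Hellinger distance therefore says nothing by itself. We allow probability only to be *removed*.

Our main result, Theorem 3.6, is that in this sense every program (1.1) with a compact convex first stage, an almost surely feasible decision and an almost surely dual feasible second stage can be solved from a sample. The sample size is polynomial in the dimensions and independent of $\mu$. The statement is simplest when $\mu$ is atomless and every $x\in X$ is almost surely feasible. In that case

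$$
(1.2)\qquad N\ \ge\ \frac{Cn}{\varepsilon^2}\Big(nm\log 3\bar n+n\log\frac{2n}{\varepsilon}+\log\frac1\delta\Big)
$$

observations give, with probability at least $1-\delta$, *an exact optimal solution of (1.1) conditioned on an event of probability at least $1-\varepsilon$*. Here $C$ is an absolute constant.

We know of no published finite-sample guarantee of optimality with this scope. The bounds of [5], [6], [14] that are free of moment conditions concern feasibility. The optimality bounds for heavy tails in [4], [18] assume moments of gradients or Lipschitz constants. The stationarity bounds of [2] assume bounded subgradients. Exact solutions are obtained in [21] for finitely many scenarios, with a sample size that depends on the instance. Where they apply, these results can have better dependence on the dimensions than ours. Closest in aim is [7], which compares the error in estimating a scalar mean with the effect of nearby distributions dominated by $2\mu$. That comparison goes back to the moduli of [8]. For means, the set of values reachable by removing probability is the zonoid region of [13].

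Our rule is a tournament between decisions, as in [4], [16]. Its comparisons use quadratic reweighting of the sample, related to that of [9]. In the usual analysis of a tournament the true optimum is shown to win. Here it may lose, or fail to exist. We obtain a winner from convexity alone, by an argument of the type used for supermajority voting [12] and for deep points in statistics [17].

Section 2 defines subprograms, §3 proves the main theorem, and §4 derives the conditioning statement and error bounds of the customary kind. In §5 we show that sample average approximation fails, and that our bound has the right order when $\delta$ is small. We also return to the distinction in [23] between constraints that hold almost surely and constraints that hold for all possible scenarios. Our theorem uses the second interpretation, and it is false under the first, even when only $p$ is random.

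**2. Statement of the problem.** The matrices $c,q,p,T,W$ have dimensions $1\times n$, $1\times\bar n$, $m\times1$, $m\times n$, $m\times\bar n$, and $\mu$ is any Borel probability measure on the space of scenarios $\xi$. The set $X\subset R^n$ is closed and convex. Put

$$
(2.1)\qquad z(x,\xi)=cx+\min[\,qy\mid Wy=p-Tx,\ y\ge0\,],
$$

with value $+\infty$ when there is no feasible $y$. Following [23], we write

$$
K_2(\xi)=\{x\mid z(x,\xi)<\infty\},\qquad \kappa(\Sigma)=\bigcap_{\xi\in\Sigma}K_2(\xi),\qquad \kappa^{-1}(x)=\{\xi\mid x\in K_2(\xi)\}.
$$

The set of almost surely feasible $x$ is $K_2$. Integrals obey the convention $(+\infty)+(-\infty)=+\infty$.

We assume throughout that the dual constraints $\pi W\le q$ are almost surely solvable. Otherwise $z(x)$ is infinite for every $x$. By [23, Proposition 3.3 and Theorem 3.5] there is a Borel set $\Xi$ of measure 1 with $\kappa(\Xi)=K_2$, and we may take all its points to be dual feasible. We fix any such $\Xi$ as the set of possible scenarios.

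LEMMA 2.2. *Let $J=(3\bar n)^m$. For $\xi\in\Xi$, the set $K_2(\xi)$ is defined by at most $J$ linear inequalities, and on it $z(\cdot,\xi)$ is the maximum of at most $J$ affine functions. For every $\theta>0$ there are $b<\infty$ and a Borel set $\Omega\subset\Xi$ with $\mu(\Omega)\ge1-\theta$ such that, for $\xi\in\Omega$,*

$$
(2.3)\qquad |z(x,\xi)|\le b(1+\|x\|),\qquad |z(x,\xi)-z(x',\xi)|\le b\|x-x'\|\qquad\text{for all }x,x'\in K_2(\xi).
$$

*Proof.* Let $W$ have rank $k$. The span of the cone $\operatorname{pos}W=\{Wy\mid y\ge0\}$ is defined by at most $2m$ inequalities. The span of each facet is determined by $k-1$ columns. Hence $2m+\bar n^m\le J$ inequalities define the cone, and so also $K_2(\xi)$.

The polyhedron $\{\pi\mid\pi W\le q\}$ has at most $\binom{\bar n}{k}\le J$ minimal faces. For $t\in\operatorname{pos}W$, the form $\pi t$ is constant on each of them and attains its maximum on one. Choosing a point in each face and using linear programming duality gives the affine functions.

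Thus every $\xi\in\Xi$ satisfies (2.3) for some $b$. For given $b$ the condition on $\xi$ is semialgebraic, hence Borel. Take $b$ large. ∎

DEFINITION 2.4. A *subprogram* is a pair $(\Sigma,w)$, where $\Sigma\subset\Xi$ is a Borel set and $w:\Xi\to[0,1]$ is a Borel function vanishing outside $\Sigma$. It stands for the problem

$$
(2.5)\qquad \text{minimize}\quad z_w(x)=\int_\Sigma w(\xi)\,z(x,\xi)\,d\mu\quad\text{over } x\in X\cap\kappa(\Sigma).
$$

A decision *solves* the subprogram if it attains this minimum with a finite value. The *defect* of the subprogram is $\int(1-w)^2d\mu$. The *backward error* $\beta(x)$ is the infimum of the defects of the subprograms that $x$ solves.

Up to a constant factor, (2.5) is the possibility formulation [23, (2.6)] of the program with distribution $\nu=w\mu/\int w\,d\mu$ and possible scenarios $\Sigma$. A scenario of $\Sigma$ constrains $x$ even if it carries no weight. No scenario or constraint is added to the original program, and the feasible set contains $X\cap K_2$. If $X\subset K_2$, the feasible set is $X$, and (2.5) is simply (1.1) with $\nu$ in place of $\mu$.

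PROPOSITION 2.6. *If the defect is at most $\rho<1$, then*

$$
\mu(\Sigma)\ge1-\rho,\qquad \int w\,d\mu\ge1-\sqrt\rho,\qquad \int\Big(\frac{d\nu}{d\mu}\Big)^2d\mu\le\frac1{1-\rho}.
$$

*If $\rho\le1/(2N)$, the laws of $N$ independent observations from $\mu$ and from $\nu$ are within $1/2$ in total variation.*

*Proof.* The first inequality is immediate, and the second is the Cauchy–Schwarz inequality. The third follows from

$$
\rho\ge\min_t\int(1-tw)^2d\mu=1-\Big(\int w\,d\mu\Big)^2\Big/\int w^2d\mu .
$$

The chi-square divergence of the product measures is then at most $(1-\rho)^{-N}-1\le1$. Total variation is at most half its square root. ∎

A decision with $\beta(x)<1/(2N)$ is thus optimal for a subprogram that $N$ observations cannot reliably distinguish from the true program. We shall reach this level up to a factor polynomial in the dimensions and logarithmic in $N/\delta$.

**3. Unbeaten decisions.** We write $Pg$ for the integral of $g$ under a probability measure $P$. For a finite Borel function $Z\ge0$ and $r\ge0$, define the *thinned mean*

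$$
(3.1)\qquad M_r(Z;P)=\inf\{P(uZ)\mid 0\le u\le1,\ P(1-u)^2\le r\}.
$$

In particular $M_0(Z;P)=PZ$. For $t\ge0$ let

$$
h(t)=\min_{0\le u\le1}\,[\,2ut+(1-u)^2\,]=\begin{cases}2t-t^2,&t\le1,\\ 1,&t\ge1.\end{cases}
$$

The minimum is attained at $u=(1-t)^+$.

LEMMA 3.2. *For all $r\ge0$,*

$$
M_r(Z;P)\ \ge\ \sup_{\lambda>0}\frac{Ph(\lambda Z)-r}{2\lambda}.
$$

*If $r>0$, equality holds, and the infimum in (3.1) is attained by a function $u$ equal to 1 wherever $Z=0$.*

*Proof.* Integrating $h(\lambda Z)\le2\lambda uZ+(1-u)^2$ gives the inequality. Let $r>0$. If $P\{Z>0\}\le r$, take for $u$ the indicator of $\{Z=0\}$ and let $\lambda\to\infty$; both sides are zero. Otherwise, by continuity, some $\lambda>0$ satisfies $P\min(\lambda Z,1)^2=r$. Then $u=(1-\lambda Z)^+$ is admissible, and $2\lambda P(uZ)+r=Ph(\lambda Z)$. ∎

Let $\xi_1,\dots,\xi_N\in\Xi$ be independent with law $\mu$, let $\mu_N$ be their empirical measure, and put

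$$
X_N=X\cap K_2(\xi_1)\cap\dots\cap K_2(\xi_N).
$$

Fix $0<\delta<1$ and set

$$
(3.3)\qquad \eta=\frac5N\Big[(4n+2)\log(5NJ)+\log\frac4\delta\Big].
$$

DEFINITION 3.4. Let $x,x'\in X_N$ and $\Delta=z(x',\cdot)-z(x,\cdot)$. We say that $x'$ *beats* $x$ if

$$
M_{2\eta}(\Delta^+;\mu_N)<M_{2(n+1)\eta}(\Delta^-;\mu_N).
$$

A point of $X_N$ is *unbeaten* if no point of $X_N$ beats it.

The challenger $x'$ may discount a small part of its losses $\Delta^+$. What remains must be outweighed by its gains $\Delta^-$, after these have been discounted with a budget $n+1$ times as large. Our rule is to choose any unbeaten decision. It uses only the sample, $X$ and $\delta$.

The link between the sample and $\mu$ is the following lemma, proved in Appendix A. Fix $\Omega$ and $b$ as in Lemma 2.2 with $\theta=\delta/(2N)$. They are used only in the analysis. For $x,x'\in R^n$ let $Z_{x,x'}(\xi)=(z(x',\xi)-z(x,\xi))^+$ if $\xi\in\Omega$ and both costs are finite, and let $Z_{x,x'}(\xi)=0$ otherwise.

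LEMMA 3.5. *With probability at least $1-\delta$, all of the following hold.*

(a) *Every $\xi_i$ lies in $\Omega$.*

(b) *$\mu(\kappa^{-1}(x))\ge1-8\eta/7$ for every $x\in X_N$.*

(c) *For every $Z=Z_{x,x'}$ and every $r\ge0$,*

$$
M_{4r+2\eta}(Z;\mu)\le M_r(Z;\mu_N),\qquad M_{4r+2\eta}(Z;\mu_N)\le M_r(Z;\mu).
$$

THEOREM 3.6. *Let $X$ be closed and convex, and let $\mu$ be any distribution under which the second stage is almost surely dual feasible.*

(i) *If $X_N$ is nonempty and bounded, an unbeaten decision exists. This is so, in particular, when $X$ is compact and meets $K_2$.*

(ii) *With probability at least $1-\delta$, every unbeaten decision $x$ solves a subprogram $(\Sigma,w)$ with $\Sigma=\Xi\cap\kappa^{-1}(x)$, $\mu(\Sigma)\ge1-2\eta$, and*

$$
(3.7)\qquad \int(1-w)^2d\mu\ \le\ (8n+12)\eta=\frac{20(2n+3)}{N}\Big[(4n+2)\big(m\log3\bar n+\log5N\big)+\log\frac4\delta\Big].
$$

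*Moreover (2.3) holds, with one constant $b$, wherever $w>0$. Hence $z_w$ is finite and Lipschitz on $X\cap\kappa(\Sigma)$.*

*Proof.* (i) For $x'\in X_N$ let $G(x')$ be the set of points of $X_N$ not beaten by $x'$. The functions $z(\cdot,\xi_i)$ are continuous on $X_N$, and $M_r(Z;\mu_N)$ is Lipschitz in the values $Z(\xi_i)$. Hence $G(x')$ is compact. By Fan's form of the Knaster–Kuratowski–Mazurkiewicz lemma [11], these sets have a common point provided that the convex hull of each finite $F\subset X_N$ is covered by the sets $G(x')$, $x'\in F$.

Suppose that some $x$ in the convex hull of $F$ is beaten by every member of $F$. By Carathéodory's theorem, $x$ is a convex combination $\sum_{j=0}^n\alpha_jx_j$ of members of $F$. Put $\Delta_j=z(x_j,\cdot)-z(x,\cdot)$. For each $j$ there is a function $u_j$ with values in $[0,1]$ such that

$$
\mu_N(1-u_j)^2\le2\eta,\qquad \mu_N(u_j\Delta_j^+)<M_{2(n+1)\eta}(\Delta_j^-;\mu_N).
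$$

Let $u=\min_ju_j$. Since $(1-u)^2\le\sum_j(1-u_j)^2$, we have $\mu_N(1-u)^2\le2(n+1)\eta$. Therefore

$$
\mu_N(u\Delta_j^+)\le\mu_N(u_j\Delta_j^+)<M_{2(n+1)\eta}(\Delta_j^-;\mu_N)\le\mu_N(u\Delta_j^-).
$$

So $\mu_N(u\Delta_j)<0$ for every $j$. But convexity gives $\sum_j\alpha_j\Delta_j\ge0$ at every sample point, a contradiction. Any common point of the sets $G(x')$ is unbeaten. The second assertion follows from $X\cap K_2\subset X_N\subset X$.

(ii) Assume (a), (b) and (c) of Lemma 3.5, and let $x$ be unbeaten. Put

$$
\Sigma=\Xi\cap\kappa^{-1}(x),\qquad A=\Sigma\cap\Omega,\qquad Y=X\cap\kappa(\Sigma).
$$

The sample lies in $A$, so $x\in Y\subset X_N$. By (b),

$$
1-\mu(A)\le\frac{8\eta}7+\frac{\delta}{2N}\le2\eta .
$$

Take $x'\in Y$. Let $\Delta$ equal $z(x',\cdot)-z(x,\cdot)$ on $A$ and zero elsewhere. This function is bounded, and $\Delta^+=Z_{x,x'}$, $\Delta^-=Z_{x',x}$. Apply in turn (c), the fact that $x'$ does not beat $x$, and (c) with $r=0$:

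$$
(3.8)\qquad M_{(8n+10)\eta}(\Delta^-;\mu)\le M_{2(n+1)\eta}(\Delta^-;\mu_N)\le M_{2\eta}(\Delta^+;\mu_N)\le\int\Delta^+d\mu .
$$

Now define

$$
U=\{u\in L_2(\mu)\mid0\le u\le1,\ \mu(1-u)^2\le(8n+10)\eta\},\qquad \Psi(u,x')=\int_Au\,[z(x',\xi)-z(x,\xi)]\,d\mu .
$$

By Lemma 3.2 the left side of (3.8) is attained by some $u\in U$ that equals 1 wherever $\Delta\ge0$. For this $u$, (3.8) says that $\Psi(u,x')\ge0$. Thus $\max_{u\in U}\Psi(u,x')\ge0$ for every $x'\in Y$.

The set $U$ is convex and weakly compact, and $Y$ is convex. The function $\Psi$ is linear and weakly continuous in $u$. It is convex and Lipschitz in $x'$. Under these conditions Sion's theorem [22] allows $\max_U$ and $\inf_Y$ to be interchanged. So a single $u\in U$ satisfies $\Psi(u,x')\ge0$ for all $x'\in Y$.

Let $w$ equal a Borel version of $u$ on $A$ and zero elsewhere. By (2.3), $z_w$ is finite on $Y$, and $z_w(x')-z_w(x)=\Psi(u,x')\ge0$ there. The defect is at most $(8n+10)\eta+2\eta$. ∎

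When $X$ is a polytope, the unbeaten decisions form a semialgebraic set, and one can be found by quantifier elimination. We do not know whether one can be found in polynomial time.

**4. Properties of the solution.** We first replace the weight $w$ by an event.

COROLLARY 4.1. *Suppose that $X$ is a nonempty compact convex subset of $K_2$, that $\mu$ is atomless, and that $0<\varepsilon<1$. If $N$ satisfies (1.2) with a sufficiently large absolute constant, then the following holds with probability at least $1-\delta$. Every unbeaten decision is an optimal solution, with finite value, of (1.1) under a conditional distribution $\mu(\,\cdot\mid S)$ with $\mu(S)\ge1-\varepsilon$.*

*Proof.* Condition (1.2) makes the bound (3.7) at most $\varepsilon^2$. Take $x$ and $w$ from Theorem 3.6, so that $x$ minimizes $z_w$ on $X$ and $\int w\,d\mu\ge1-\varepsilon$. Where $w>0$, the function

$$
\tilde z(x',\xi)=\inf_{x''}\,[\,z(x'',\xi)+b\|x'-x''\|\,]
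$$

is finite, convex and $b$-Lipschitz in $x'\in R^n$, and it agrees with $z$ on $X$. Every subgradient of the integral of such functions is the integral of a measurable selection of subgradients [19]. Hence there is a bounded measurable $g(\xi)\in\partial\tilde z(x,\xi)$ with $\big(\int wg\,d\mu\big)(x'-x)\ge0$ for all $x'\in X$.

Since $\mu$ is atomless, Lyapunov's theorem [10] gives a set $S\subset\{w>0\}$ with $\mu(S)=\int w\,d\mu$ and $\int_Sg\,d\mu=\int wg\,d\mu$. For $x'\in X$,

$$
\int_S[z(x',\xi)-z(x,\xi)]\,d\mu\ \ge\ \int_Sg(\xi)(x'-x)\,d\mu\ \ge\ 0.\qquad∎
$$

When moments do exist, backward error yields bounds of the usual kind. The rule does not need to know which moments exist.

PROPOSITION 4.2. *Let $x$ solve a subprogram of defect at most $\rho$. Suppose that $z(\cdot,\xi)$ has Lipschitz constant $L(\xi)$ on $X\cap K_2(\xi)$, where $L\in L_s(\mu)$ and $1<s\le2$. Put $\theta=\rho^{1-1/s}\|L\|_s$. Then for every $x'\in X\cap K_2$,*

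$$
\int_{\kappa^{-1}(x)}[z(x,\xi)-z(x',\xi)]\,d\mu\ \le\ \theta\|x-x'\|.
$$

*Proof.* Split the integrand with the factors $w$ and $1-w$. The first part has nonpositive integral, since $x'$ is feasible for the subprogram. By Hölder's inequality the second contributes at most $\|1-w\|_{s'}\|L\|_s\|x-x'\|$, where $s'=s/(s-1)\ge2$. Finally $\int(1-w)^{s'}d\mu\le\rho$. ∎

Suppose in addition that $X\subset K_2$ is compact and that $z$ is finite on $X$. Let $d(x)$ denote the distance to the set of optimal solutions. The proposition then gives $z(x)-\min z\le\theta d(x)$. Under quadratic growth, $z-\min z\ge\gamma d^2$, the optimality gap is at most $\theta^2/\gamma$. Under linear growth, $z-\min z\ge\gamma d$, the decision solves the original program exactly as soon as $\theta<\gamma$.

**5. Limits on exact solution.** In the first two results only $c$ is random and the second-stage data are zero.

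PROPOSITION 5.1. *For every $N$ there is a program with $X=[0,1]$ and two scenarios in which, with probability at least $1/5$, the minimizer of the sample average has backward error at least $1/3$.*

*Proof.* Let $c=N$ with probability $a=1/(4N)$, and $c=-1$ otherwise. With probability at least $1-e^{-1/4}>1/5$ the sample contains the value $N$. The sample average is then minimized only at $0$. For $0$ to solve a subprogram we need $(1-a)w(-1)\le aN=1/4$, and hence $w(-1)\le1/3$. The defect is at least $\frac34\cdot\frac49=\frac13$. ∎

Giving the observations random weights, uniform on the simplex, does not help. A given observation has weight at least $1/N$ with probability at least $1/e$, so the same failure occurs with probability at least $1/(5e)$.

By a *rule* we now mean any measurable, possibly randomized, way of choosing a point of $X$ from $N$ observations. The next theorem is proved in Appendix B.

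THEOREM 5.2. *Let $0<\delta<1/256$ and $n\log(1/\delta)\le3N$. For every rule on $X=[0,1]^n$ there is a program with finitely many scenarios in which, with probability greater than $\delta$, the chosen decision satisfies*

$$
\beta(x)\ \ge\ \frac{n\log(1/\delta)}{48N}.
$$

In this range, (3.7) is therefore optimal up to an absolute constant whenever $\log(1/\delta)\ge n\log(5NJ)$. For larger $\delta$ we do not know whether the second factor of $n$, or the dependence on $m$ and $\bar n$, is necessary.

It remains to explain why a subprogram may keep the constraints of scenarios that have no weight. For fixed $W$, Walkup and Wets showed that almost sure feasibility and feasibility on the support coincide [23, Theorem 3.7]. One might therefore expect that, at least for fixed $W$, Theorem 3.6 could be stated with almost sure constraints. The following theorem, proved in Appendix C, rules this out.

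THEOREM 5.3. *For every $N$ and $\theta>0$ there is a square $X\subset R^2$ with the following property. For every rule there is a feasible program with $m=\bar n=2$, in which only $p$ is random and $p$ is bounded, such that with probability at least $1-\theta$ the chosen decision is not optimal in (1.1) for any distribution absolutely continuous with respect to $\mu$.*

**Appendix A. Proof of Lemma 3.5.** Assertion (a) fails with probability at most $\delta/2$. Let $\mathcal G$ consist of the functions $h(\lambda Z_{x,x'})$, with $x,x'\in R^n$ and $\lambda>0$, together with the indicators of the sets $\Xi\setminus\kappa^{-1}(x)$. All take values in $[0,1]$. They are jointly Borel in $\xi$ and their parameters, so the suprema below are universally measurable. Write $\bar g=\lceil Ng\rceil/N$ and $\Gamma=(5NJ)^{4n+2}$.

LEMMA A1. *On any $2N$ points of $\Xi$, the functions $\bar g$, $g\in\mathcal G$, have at most $\Gamma$ distinct restrictions.*

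*Proof.* For $k=0,\dots,N-1$ define $\tau_k\in[0,1)$ by $h(\tau_k)=k/N$, and put $s=1/\lambda$. Fix one of the points $\xi$, and let $\ell_1,\ell_2,\dots$ be its affine functions from Lemma 2.2. Whether $x$ and $x'$ lie in $K_2(\xi)$ is determined by the signs of at most $2J$ affine functions. If both do, and $\xi\in\Omega$, then for $g=h(\lambda Z_{x,x'})$ the integer $N\bar g(\xi)$ is the number of $k$ such that

$$
\max_i\min_j\,[\,\ell_i(x')-\ell_j(x)-\tau_ks\,]>0 .
$$

Otherwise $\bar g(\xi)=0$.

For each of the two types of function in $\mathcal G$, the restriction is thus determined by the signs of $D\le2N(2J+NJ^2)\le6N^2J^2$ affine functions of $(x,x',s)\in R^{2n+1}$. The number of sign vectors of $D$ affine functions on $R^d$ is at most $\sum_{i\le d}2^i\binom Di\le(2D+1)^d$. The total is at most $2(13N^2J^2)^{2n+1}\le\Gamma$. ∎

The next lemma uses symmetrization with a quadratic offset, as in [15].

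LEMMA A2. *With probability at least $1-\delta/2$, for both orderings $(P,P')$ of $\mu$ and $\mu_N$,*

$$
(\mathrm{A3})\qquad P(g-g^2/8)\le P'(g+g^2/8)+\eta\qquad\text{for all }g\in\mathcal G.
$$

*Proof.* Fix an ordering, and let $\Phi$ be the supremum over $\mathcal G$ of $P(g-g^2/8)-P'(g+g^2/8)$. Introduce a second independent sample $\xi_i'$ and independent uniform signs $\sigma_i$. Write $g_i=g(\xi_i)$ and $g_i'=g(\xi_i')$. Jensen's inequality, followed by random exchanges of $\xi_i$ with $\xi_i'$, gives

$$
Ee^{N\Phi/4}\le E\sup_{g\in\mathcal G}\exp\Big(\frac14\sum_{i=1}^N\big[\sigma_i(g_i'-g_i)-(g_i'^2+g_i^2)/8\big]\Big).
$$

Replacing $g$ by $\bar g$ changes each bracket by at most $3/(2N)$. For fixed samples and fixed $\bar g\ge0$,

$$
E_\sigma\exp\Big(\frac14\sum_i\sigma_i(\bar g_i'-\bar g_i)\Big)\le\exp\Big(\frac1{32}\sum_i(\bar g_i'-\bar g_i)^2\Big)\le\exp\Big(\frac1{32}\sum_i(\bar g_i'^2+\bar g_i^2)\Big).
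$$

This cancels the quadratic term. Bounding the supremum by a sum over the restrictions in Lemma A1, we obtain $Ee^{N\Phi/4}\le\Gamma e^{3/8}$. By Markov's inequality, with probability at least $1-\delta/4$,

$$
N\Phi\le4\log(4\Gamma/\delta)+\tfrac32\le5\log(4\Gamma/\delta)=N\eta .\qquad∎
$$

Assume (A3). If $x\in X_N$, the indicator $g$ of $\Xi\setminus\kappa^{-1}(x)$ vanishes on the sample. Hence $\frac78\mu g\le\eta$, which is (b).

For (c) we use two inequalities, valid for $t\ge0$:

$$
(\mathrm{A4})\qquad \tfrac12h(2t)\le h(t)-\tfrac18h(t)^2,\qquad h(t)+\tfrac18h(t)^2\le2h(t/2).
$$

To check them, note that $h(t)^2\le4t^2$. For $t\le\frac12$ we have $h(t)-\frac12h(2t)=t^2$. For $t\ge\frac12$ the right side of the first inequality is at least $\frac78\cdot\frac34>\frac12$. For $t\le1$ we have $2h(t/2)-h(t)=t^2/2$. For $t\ge1$ the right side of the second is at least $\frac32$.

Let $Z=Z_{x,x'}$. Taking $g=h(\lambda Z)$ in (A3) and using (A4) gives $Ph(2\lambda Z)\le4P'h(\lambda Z/2)+2\eta$. Hence, by the inequality in Lemma 3.2,

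$$
\frac{Ph(2\lambda Z)-(4r+2\eta)}{4\lambda}\le\frac{P'h(\lambda Z/2)-r}{\lambda}\le M_r(Z;P').
$$

By the equality in Lemma 3.2, the supremum of the left side over $\lambda$ is $M_{4r+2\eta}(Z;P)$. This proves (c). ∎

**Appendix B. Proof of Theorem 5.2.** Let $a=\log(1/\delta)/(6N)$, so that $na\le\frac12$. Under $\mu_0$, the cost vector $c$ equals $-a(1,\dots,1)$ with probability $\frac12$, equals each unit vector $e_j$ with probability $a$, and is zero otherwise. Obtain $\mu_j$, for $j=1,\dots,n$, by moving probability $3a/4$ from $e_j$ to the zero vector. In a subprogram, write $w_0$ for the weight of the first scenario and $w_j$ for that of $e_j$.

Under $\mu_0$ the coefficient of $x_j$ in $z_w$ is $a(w_j-w_0/2)$. A solution with $x_j=1$ requires $w_j\le\frac12$. So a decision with $k$ coordinates equal to 1 has $\beta(x)\ge ka/4$.

Under $\mu_j$ the coefficient is $a(w_j/4-w_0/2)$. A solution with $x_j<1$ requires $w_0\le\frac12$. So such a decision has $\beta(x)\ge\frac18$.

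Suppose that a rule achieves $\beta(x)<na/8$ with probability at least $1-\delta$ in each of these $n+1$ programs. Let $P_j$ denote probability when the sample comes from $\mu_j$. Since $na/8<\frac18$, we have $P_j\{x_j<1\}\le\delta$ for $j\ge1$. Under $P_0$, more than half the coordinates are below 1 with probability at least $1-\delta$. Hence $P_0\{x_j<1\}\ge\frac14$ for some $j$.

The measures $\mu_0$ and $\mu_j$ differ at two points only, and

$$
\int\Big(\frac{d\mu_0}{d\mu_j}\Big)^2d\mu_j\le1+\frac{(3a/4)^2}{a/4}+\frac{(3a/4)^2}{3a/4}=1+3a .
$$

The Cauchy–Schwarz inequality now gives

$$
\tfrac1{16}\le P_0\{x_j<1\}^2\le(1+3a)^NP_j\{x_j<1\}\le e^{3aN}\delta=\sqrt\delta ,
$$

contrary to $\delta<1/256$. ∎

**Appendix C. Proof of Theorem 5.3.** Choose an integer $H>N^2/\theta$ and let $X=[0,2H+1]^2$. Take $c=(1,1)$, $q=0$, $T=I$ and $W=-I$. The program is to minimize $x_1+x_2$ subject to $x\ge p$ almost surely. Its solution is the vector of essential suprema of $p_1$ and $p_2$.

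Let $I_1,\dots,I_H\subset[0,1]$ be intervals of length $\ell>0$. Under $\mu$, draw $k$ uniformly from $\{1,\dots,H\}$, draw $s$ uniformly from $I_k$, and put $p=(2k+s,\ 2k-s)$.

Let $\nu$ be absolutely continuous with respect to $\mu$, and let $k$ be the largest index of positive $\nu$-probability. Given this index, $s$ has an atomless distribution. Its essential bounds therefore satisfy $0<s_+-s_-\le\ell$. The solution under $\nu$ is $(2k+s_+,\ 2k-s_-)$. Every such solution lies in

$$
B_\ell=\Big\{x\ \Big|\ x_1+x_2\in\bigcup_{k=1}^H(4k,\,4k+\ell\,]\Big\}.
$$

Now place the intervals independently at random, with left endpoints uniform on $[0,1-\ell]$. Let $P_\ell$ be the resulting law of the sample. Let $P_*$ be the law of $N$ independent observations in which $k$ is uniform and $s$ is independent of $k$ and uniform on $[0,1]$.

The indices have the same joint law under $P_\ell$ and $P_*$. They are distinct except with probability at most $N^2/(2H)<\theta/2$. Given distinct indices, the values of $s$ under $P_\ell$ are independent, and their common law tends in total variation to the uniform law as $\ell\to0$. Thus $P_\ell$ and $P_*$ are within $2\theta/3$ in total variation for small $\ell$.

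The sets $B_\ell$ decrease to the empty set as $\ell\to0$. So for small $\ell$ the rule chooses a point of $B_\ell$ with $P_*$-probability less than $\theta/3$, and hence with $P_\ell$-probability less than $\theta$. Since $P_\ell$ is an average over placements of the intervals, some fixed placement also gives probability less than $\theta$. That placement defines the required program. ∎
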